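\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\zb}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}

\title{Larger step sizes with signed averaging give the optimal $O(1/t)$ rate for almost every support vector machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lacoste-Julien, Schmidt and Bach asked whether step sizes $t^{-\alpha}$, $\alpha\in(1/2,1)$, can improve the stochastic subgradient method on non-smooth problems. This note answers the question for the support vector machine. In the worst case they cannot: every linear combination of the iterates has error at least of order $t^{-\alpha}$. However, for almost every data set with a margin violation and an example that is not a support vector, an average with some negative weights has error $(C^\ast+o(1))/t$, where $C^\ast$ is the best constant available to any estimator. The step sizes need no knowledge of the curvature. The proof reduces the rescaled iterates modulo a lattice generated by the support vectors.
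\end{abstract}

\section{Introduction}
We study the objective
$$
f(w)=R(w)+\frac1n\sum_{i=1}^n\max\{0,1-z_i^\top w\},\qquad w\in\rb^d,
$$
where $z_i$ is a feature vector multiplied by its label, and $R$ is $\mu$-strongly convex with a bounded and Lipschitz Hessian. The support vector machine (SVM) is the case $R(w)=\frac\mu2\|w\|^2$. Let $w^\ast$ be the minimizer. Starting from a fixed $w_0$, we compute
\begin{equation}\label{eq:update}
w_t=w_{t-1}-\gamma_t\big(R'(w_{t-1})-\one\{z_{i_t}^\top w_{t-1}<1\}\,z_{i_t}\big),
\qquad \hat w_T=\sum_{t=1}^Tp_tw_t,
\end{equation}
where
\begin{itemize}
\item[(a)] the indices $i_t$ are independent and uniform, and $\F_t=\sigma(i_1,\dots,i_t)$,
\item[(b)] $\gamma_t=ct^{-\alpha}$, with any $c>0$ and $\alpha\in(1/2,1)$,
\item[(c)] the weights $p_t$ are deterministic real numbers, depending on $T$, that sum to one and satisfy $\max_t|p_t|/t=\Ot(T^{-2})$ and $\sum_t|p_{t+1}-p_t|=\Ot(T^{-1})$.
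\end{itemize}
The notation $\Ot$ hides powers of logarithms. Constants, written $C$, may depend on the problem and on the method, but not on time.

Lacoste-Julien, Schmidt and Bach~\cite{lsb} prove the bound $2B^2/(\mu(T+1))$ for the step sizes $2/(\mu(t+1))$ and weights proportional to $t+1$, where $B^2$ bounds the second moment of the stochastic subgradients. They end by asking whether the step sizes~(b), which are more accurate and more robust on smooth problems, also help without smoothness. Section~\ref{sec:example} gives a negative answer in the worst case. Section~\ref{sec:analysis} computes the error on a typical data set up to $o(1/T)$ (Theorem~\ref{thm:main}), and uses the formula to design weights with error $(C^\ast+o(1))/T$. Section~\ref{sec:lower} shows that $C^\ast$ is optimal and that negative weights are needed.

\section{Motivating example}\label{sec:example}
Take the SVM with $n=d=1$, $w_0=0$ and $z=\sqrt{2\mu/(1+\theta)}$, where $\theta\in[-1/2,0]$. In the variable $x=2\mu w/z-1$, the minimizer is $x=\theta$, we have $f(w)-f(w^\ast)\geqslant|x-\theta|/2$, and the recursion is
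$$
x_t=(1-\mu\gamma_t)x_{t-1}+\mu\gamma_t\big(2\cdot\one\{x_{t-1}<\theta\}-1\big).
$$
For $\theta=0$, the ratio $b_t=|x_t|/(\mu\gamma_{t+1})$ satisfies $b_t=q_t|1-(1-\mu\gamma_t)b_{t-1}|$, with $q_t=\gamma_t/\gamma_{t+1}$. Since $q_t-1=o(\gamma_t)$, this map is $(1-\mu\gamma_t/2)$-Lipschitz for large $t$. Its fixed point $q_t/(1+q_t(1-\mu\gamma_t))$ tends to $1/2$ and moves by $o(\gamma_t)$ per step, so $b_t\to1/2$. Hence there is $c_1\in(0,1/(2c)]$ such that no $x_t$ lies in $[-c_1\gamma_{t+1},0)$.

The runs with $\theta=0$ and $\theta=-c_1\gamma_T$ therefore have the same $x_0,\dots,x_T$, and the same $\hat w_T/z$. Thus, for every $T$ and \emph{all} real weights, one of these two problems has
\begin{equation}\label{eq:worst}
f(\hat w_T)-f(w^\ast)\geqslant c_1\gamma_T/4.
\end{equation}
No uniform $O(1/T)$ bound like that of~\cite{lsb} is possible with the step sizes~(b). The cause is a resonance: the rescaled iterates lock into a cycle and never locate the kink. We now show that a margin violator in general position prevents this.

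\section{Convergence analysis}\label{sec:analysis}
Number the examples so that those with $z_i^\top w^\ast=1$ form the set $M=\{1,\dots,k\}$. Let $V=\{i:z_i^\top w^\ast<1\}$ and $r=|V|$. We assume that
\begin{equation}\label{eq:class}
r\geqslant1\qquad\text{and}\qquad k+r<n.
\end{equation}
The first condition holds for all non-separable data. The second says that some example is not a support vector. Appendix~\ref{app:generic} shows that, for almost every data set, $Z=[z_1,\dots,z_k]$ has rank $k$ and
\begin{equation}\label{eq:kkt}
nR'(w^\ast)=\sum_{j\in V}z_j+Za,\qquad a\in(0,1)^k.
\end{equation}
The hinges outside $M$ are affine near $w^\ast$. Therefore, uniformly in $\Delta\in\rb^d$,
\begin{equation}\label{eq:local}
f(w^\ast+\Delta)-f(w^\ast)=h(Z^\top\Delta)+\tfrac12\Delta^\top R''(w^\ast)\Delta+O(\|\Delta\|^3),
\end{equation}
where $h(u)=\frac1n\sum_{i\in M}[a_i(u_i)_++(1-a_i)(u_i)_-]$ is comparable to $\|u\|$.

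Let $P$ be the orthogonal projection on $\ker Z^\top$, and let $H=PR''(w^\ast)P$, seen as an operator on this space. By~\eqref{eq:kkt}, the i.i.d.\ vectors $\xi_t=\one\{i_t\in V\}Pz_{i_t}-PR'(w^\ast)$ are centered. We set
$$
C^\ast=\tfrac12\,\E\big(\xi_1^\top H^{-1}\xi_1\big).
$$

To follow the iterates across the kinks, let $\Delta_t=w_t-w^\ast$, $u_t=Z^\top\Delta_t/\gamma_t$ and $G=Z^\top Z$. (If $k=0$, all terms involving $u_t$ are absent.) With $e_i$ the canonical basis of $\rb^k$, put
$$
D_0(i)=\one\{i\in V\}Z^\top z_i-Z^\top R'(w^\ast),\qquad D(u,i)=D_0(i)+\one\{i\in M,\ u_i<0\}\,Ge_i,
$$
and define $\varepsilon_t$ by
\begin{equation}\label{eq:u}
u_t=u_{t-1}+D(u_{t-1},i_t)+\varepsilon_t.
\end{equation}
When $\|\Delta_{t-1}\|$ is below a constant, the examples outside $M$ are on the same side of the margin as at $w^\ast$, and~\eqref{eq:update} gives
\begin{equation}\label{eq:eps}
\varepsilon_t=\Big(\frac{\gamma_{t-1}}{\gamma_t}-1\Big)u_{t-1}-Z^\top\big(R'(w_{t-1})-R'(w^\ast)\big)=O(\|\Delta_{t-1}\|).
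\end{equation}
By~\eqref{eq:kkt}, $u^\top G^{-1}\E D(u,i_1)=-h(u)$. Under the step $D$, the norm $(u^\top G^{-1}u)^{1/2}$ thus has bounded increments and, outside a ball, a uniformly negative drift. For small $\nu>0$, the function $W(u)=\exp\big(\nu(u^\top G^{-1}u)^{1/2}\big)$ then satisfies
\begin{equation}\label{eq:drift}
\E\,W\big(u+D(u,i_1)\big)\leqslant\rho W(u)+C,\qquad\rho<1.
\end{equation}

We say that a bound at time $t$ holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(t^{-A})$ for every $A$. It then holds w.o.p.\ on all of $[t/2,t]$. It also holds in every $L^q$, because all our variables are bounded by polynomials in $t$.

\subsection{Classical analysis}
We first follow the linearization argument of~\cite{pj}. For large $t$, the map $w\mapsto w-\gamma_tR'(w)$ is $(1-\mu\gamma_t)$-Lipschitz, so $\|\Delta_t\|\leqslant(1-\mu\gamma_t)\|\Delta_{t-1}\|+C\gamma_t$ and the iterates are bounded. Strong convexity then gives
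$$
\|\Delta_t\|^2\leqslant(1-2\mu\gamma_t)\|\Delta_{t-1}\|^2+\gamma_tN_t+C\gamma_t^2,
$$
where $N_t$ is a bounded martingale difference. Unroll this inequality from time $t/2$. The initial term is exponentially small in $t^{1-\alpha}$. The coefficients of the $N_s$ are $O(\gamma_t)$ and have a bounded sum. By Azuma's inequality, $\|\Delta_t\|^2=\Ot(\gamma_t^{1/2})$ w.o.p.

In particular, \eqref{eq:eps} holds w.o.p., with $\varepsilon_t=o(1)$. Such a perturbation multiplies $W$ by $1+o(1)$. Iterating~\eqref{eq:drift} from time $t/2$, where $W\leqslant e^{Ct^\alpha}$, bounds the expectation of $W(u_t)$ on this event by a constant. By Markov's inequality,
\begin{equation}\label{eq:tight}
\|u_t\|\leqslant\log^2t\quad\text{w.o.p.}
\end{equation}

It follows that $\Delta_t-P\Delta_t=\gamma_tZG^{-1}u_t=\Ot(\gamma_t)$ and that, w.o.p.,
$$
P\Delta_t=(I-\gamma_tH)P\Delta_{t-1}+\gamma_t\xi_t+\gamma_t\big[O(\|\Delta_{t-1}\|^2)+\Ot(\gamma_t)\big].
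$$
Let $y_t=(I-\gamma_tH)y_{t-1}+\gamma_t\xi_t$, with $y_0=0$. The same unrolling gives $y_t=\Ot(\gamma_t^{1/2})$ and $\|\Delta_t-y_t\|\leqslant\Ot(\gamma_t)+C\max_{t/2\leqslant s\leqslant t}\|\Delta_s\|^2$, w.o.p. One use of the last bound gives $\Delta_t=\Ot(\gamma_t^{1/2})$. A second use, together with~\eqref{eq:eps}, gives
\begin{equation}\label{eq:apriori}
\Delta_t=y_t+\Ot(\gamma_t),\qquad\varepsilon_t=\Ot(\gamma_t^\beta)\quad\text{w.o.p.},
\end{equation}
with $\beta=1/2$. For the SVM we may take $\beta=1$, because $Z^\top(R'(w_t)-R'(w^\ast))=\mu\gamma_tu_t$.

Since $Hy_t=\xi_{t+1}+(y_t-y_{t+1})/\gamma_{t+1}$, summation by parts and~(c) yield, with $p_0=p_{T+1}=0$,
$$
\Big\|\sum_{t=1}^Tp_t(Hy_t-\xi_{t+1})\Big\|_{L^4}\leqslant\sum_{t=1}^{T+1}\Big|\frac{p_t}{\gamma_{t+1}}-\frac{p_{t-1}}{\gamma_t}\Big|\,\|y_t\|_{L^4}=\Ot(T^{-1+\alpha/2}).
$$
So $\hat w_T-w^\ast$ is the sum of $H^{-1}\sum_tp_t\xi_{t+1}$, which is $\Ot(T^{-1/2})$ in $L^4$, and a remainder that is $\Ot(T^{-1+\alpha/2}+T^{-\alpha})$ in $L^4$. Inserting this in~\eqref{eq:local}, we get, for some $\kappa>0$,
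\begin{equation}\label{eq:classical}
\E f(\hat w_T)-f(w^\ast)=\E\,h\Big(\sum_{t=1}^Tp_t\gamma_tu_t\Big)+C^\ast\sum_{t=1}^Tp_t^2+O(T^{-1-\kappa}).
\end{equation}
The bound~\eqref{eq:tight} only shows that the first term is $\Ot(T^{-\alpha})$.

\subsection{New analysis}
To compute that term, we compare $u_t$ with the Markov chain $U_s=U_{s-1}+D(U_{s-1},i_s)$. Its transitions are discontinuous and its noise is discrete. However, modulo the lattice $\Lambda=G\zb^k$ the sign tests disappear:
$$
U_s\equiv U_0+Y_s\pmod\Lambda,\qquad Y_s=D_0(i_1)+\dots+D_0(i_s).
$$
We use two facts. First, the chain forgets everything about its starting point except its class modulo $\Lambda$. With $\Psi_L(u)=\E(U_L\,|\,U_0=u)$, Appendix~\ref{app:coupling} proves that
\begin{equation}\label{eq:forget}
\|\Psi_L(u)-\Psi_L(u')\|\leqslant Ce^{C(\|u\|+\|u'\|)-L/C}\qquad\text{if }u-u'\in\Lambda.
\end{equation}
Second, this class becomes uniformly distributed. Appendix~\ref{app:generic} proves that, for almost every data set and every smooth compactly supported function $\varphi$,
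\begin{equation}\label{eq:equi}
\E\sum_{\ell\in\Lambda}(\varphi\one_Q)(u+Y_S+\ell)=\frac1{\det G}\int_Q\varphi+\Ot(S^{-r/2}).
\end{equation}
Here $S$ ranges over the powers of two, and the bound is uniform over all $u\in\rb^k$ and all boxes $Q$, that is, products of arbitrary intervals.

\paragraph{The limiting mean.}
Fix a smooth compactly supported $\varphi\geqslant0$ with $\sum_{\ell\in\Lambda}\varphi(\cdot+\ell)=1$. The function $\Phi_L=\sum_{\ell\in\Lambda}(\varphi\Psi_L)(\cdot+\ell)$ is $\Lambda$-periodic, and~\eqref{eq:forget} gives
\begin{equation}\label{eq:periodic}
\|\Psi_L(u)-\Phi_L(u)\|\leqslant Ce^{C\|u\|-L/C}.
\end{equation}
Start the chain from the density $\varphi/\det G$. Then $m_L=\E U_L$ is the mean of $\Phi_L$ on the torus $\rb^k/\Lambda$. Since $U_1$ is bounded and is uniform modulo $\Lambda$,
$$
m_{L+1}=\E\Psi_L(U_1)=\E\Phi_L(U_1)+O(e^{-L/C})=m_L+O(e^{-L/C}).
$$
So $m_L$ converges exponentially fast to a vector $m$.

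\paragraph{The chain is piecewise a translation.}
Fix a large $t$. Let $L=\lceil\log^3t\rceil$, and let $S$ be a power of two within a factor two of $\gamma_t^{-2\beta/(r+2)}$. Given $L$ indices, we have $U_s-U_0\in Y_s+G\{0,\dots,L\}^k$ for $s\leqslant L$. All sign tests are therefore decided by comparing each coordinate of $U_0$ with at most $L(L+1)^k$ \emph{thresholds}, which depend only on these indices. The thresholds cut $\rb^k$ into $\Ot(1)$ boxes, and on each box $U_L-U_0$ is a constant of size $O(L)$. Apply~\eqref{eq:equi} to $\varphi$ on each box and to the coordinates of $u\varphi(u)$ on $\rb^k$, and average over the $L$ indices. This gives, uniformly in $u$,
\begin{equation}\label{eq:mean}
\E\,\Phi_L(u+Y_S)=m+\Ot(S^{-r/2}).
\end{equation}

\paragraph{Back to the algorithm.}
Let $t_1=t-L$ and $t_0=t_1-S$, so that $t_0\geqslant t/2$. By~\eqref{eq:apriori}, w.o.p.,
$$
\sum_{t_0<s\leqslant t}\|\varepsilon_s\|\leqslant\delta,\qquad\text{for a deterministic }\delta=\Ot(S\gamma_t^\beta)=\Ot(S^{-r/2}).
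$$
Put $\tilde u=u_{t_1}-\sum_{t_0<s\leqslant t_1}\varepsilon_s$. By~\eqref{eq:u}, $\tilde u\equiv u_{t_0}+Y_S\pmod\Lambda$, where $Y_S$ is now built from $i_{t_0+1},\dots,i_{t_1}$. Run the chain from $U_0=\tilde u$ with the indices $i_{t_1+1},\dots,i_t$. If no coordinate of $\tilde u$ is within $\delta$ of one of its thresholds, then by induction the chain and the algorithm agree on every sign test, and $\|u_t-U_L\|\leqslant\delta$.

Otherwise, by~\eqref{eq:tight}, $\tilde u$ lies w.o.p.\ in one of $\Ot(1)$ boxes of volume at most $2\delta$, each contained in a unit cube. These boxes depend only on the last $L$ indices, which are independent of $Y_S$ and $\F_{t_0}$. Translate each box to a fixed unit cube and apply~\eqref{eq:equi} with a non-negative test function equal to one there. This case has conditional probability $\Ot(\delta+S^{-r/2})$, and in it we still have $\|u_t-U_L\|=\Ot(1)$. Using~\eqref{eq:periodic} and~\eqref{eq:mean}, we conclude that, in $L^2$,
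\begin{align}
\E(u_t\,|\,\F_{t_0})&=\E(\Psi_L(\tilde u)\,|\,\F_{t_0})+\Ot(S^{-r/2})\nonumber\\
&=\E(\Phi_L(u_{t_0}+Y_S)\,|\,\F_{t_0})+\Ot(S^{-r/2})
=m+\Ot\big(\gamma_t^{\beta r/(r+2)}\big).\label{eq:mix}
\end{align}

For the finitely many small $t$, set $t_0=0$. The variables $\zeta_t=u_t-\E(u_t\,|\,\F_{t_0})$ are $\Ot(1)$ in $L^2$, and $\zeta_t$ is orthogonal to $\zeta_s$ for all $s\leqslant t_0$. Hence
$$
\E\Big\|\sum_{t=1}^Tp_t\gamma_t\zeta_t\Big\|^2\leqslant\Ot\big(\gamma_T^{-2\beta/(r+2)}\big)\sum_{t=1}^Tp_t^2\gamma_t^2.
$$
With~\eqref{eq:mix} and~(c), this gives
$$
\E\Big\|\sum_{t=1}^Tp_t\gamma_t(u_t-m)\Big\|=\Ot\Big(T^{-\alpha(1+\frac{\beta r}{r+2})}+T^{-\frac12-\alpha(1-\frac\beta{r+2})}\Big).
$$
Both exponents are below $-1$ when $\alpha>(r+2)/(r+2+\beta r)$; for the second one, use $2(r+2-\beta)\geqslant r+2+\beta r$. Since $h$ is Lipschitz, \eqref{eq:classical} yields the main result.

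\begin{theorem}\label{thm:main}
Fix $n$, $d$ and $R$. For Lebesgue-almost every $(z_1,\dots,z_n)$ satisfying~\eqref{eq:class}, there is $m\in\rb^k$ with the following property. Assume (a), (b), (c) and
$$
\alpha>\frac12+\frac1{2r+2}\ \text{ for the SVM},\qquad\alpha>\frac{2r+4}{3r+4}\ \text{ for general }R.
$$
Then, for every $w_0$ and some $\kappa>0$,
\begin{equation}\label{eq:main}
\E f(\hat w_T)-f(w^\ast)=h\Big(m\sum_{t=1}^Tp_t\gamma_t\Big)+C^\ast\sum_{t=1}^Tp_t^2+O(T^{-1-\kappa}).
\end{equation}
\end{theorem}
Any $\alpha>3/4$ is allowed for the SVM, and any $\alpha>6/7$ in general. For an SVM with many margin violations, nearly the whole range $(1/2,1)$ is allowed.

\subsection{Choice of the weights}
The first term of~\eqref{eq:main} vanishes when $\sum_tp_t\gamma_t=0$, a condition that does not involve the problem. Given two averages $\bar w',\bar w''$ of the same run, let $\bar\gamma',\bar\gamma''$ be the corresponding averages of the step sizes, and take
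\begin{equation}\label{eq:extra}
\hat w_T=\frac{\bar\gamma''\bar w'-\bar\gamma'\bar w''}{\bar\gamma''-\bar\gamma'}.
\end{equation}

For the weights $t+1$ and $(t+1)^2$ compared in~\cite{lsb}, we have $\bar\gamma'\sim\frac2{2-\alpha}\gamma_T$ and $\bar\gamma''\sim\frac3{3-\alpha}\gamma_T$. So~\eqref{eq:extra} satisfies~(c) and has error $O(1/T)$. It only needs running averages, and $T$ need not be known in advance.

For the best constant, let $\tau=\lceil T/\log T\rceil$, and let $\bar w'$ and $\bar w''$ be the uniform averages over $(\tau,T]$ and $(\tau,2\tau]$. Then~(c) holds and $\bar\gamma'/\bar\gamma''=O((\tau/T)^\alpha)$. The weights contributed by $\bar w''$ have squared norm $O((\tau/T)^{2\alpha}/\tau)=o(1/T)$, so $T\sum_tp_t^2\to1$. Under the assumptions of Theorem~\ref{thm:main}, for every $c>0$,
\begin{equation}\label{eq:efficient}
\E f(\hat w_T)-f(w^\ast)=\frac{C^\ast+o(1)}T.
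\end{equation}
Note that $C^\ast\leqslant\frac1{2\mu n}\sum_{j\in V}\|Pz_j\|^2$. Only the margin violators contribute, and $C^\ast=0$ when $k=d$.

\section{Lower bounds}\label{sec:lower}
\paragraph{The constant $C^\ast$ is optimal.}
Suppose the indices are drawn from an unknown distribution $\pi$ near the uniform one $\pi_0$. Let $f_\pi$ be the objective with $1/n$ replaced by $\pi_i$, and let $w_\pi$ be its minimizer. The inequalities in~\eqref{eq:kkt} are strict, so for $\pi$ near $\pi_0$ the point $w_\pi$ minimizes $R(w)-\sum_{j\in V}\pi_jz_j^\top w$ over $w^\ast+\ker Z^\top$. By the implicit function theorem,
$$
w_\pi=w^\ast+H^{-1}\sum_{j\in V}(\pi_j-1/n)Pz_j+o(\|\pi-\pi_0\|).
$$
The Cram\'er--Rao matrix for estimating $w_\pi$ at $\pi_0$ is thus the covariance of $H^{-1}\xi_1$. Let $X$ be a centered Gaussian vector with this covariance. The local asymptotic minimax theorem~\cite[Theorem 8.11]{vdv} states that, for any estimators $\tilde w_T$ based on $T$ indices and any loss $l\geqslant0$ with convex symmetric sublevel sets,
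$$
\lim_{A\to\infty}\liminf_{T\to\infty}\sup_{\|\pi-\pi_0\|\leqslant A/\sqrt T}\E_\pi\,l\big(\sqrt T(\tilde w_T-w_\pi)\big)\geqslant\E\,l(X).
$$
Take $l(x)=\min\{K,\frac12x^\top R''(w^\ast)x\}$. The excess $f_\pi(w)-f_\pi(w_\pi)$ is at least the Bregman divergence of $R$ between $w$ and $w_\pi$. By strong convexity and the continuity of $R''$, $T$ times this divergence is at least $l(\sqrt T(w-w_\pi))-o(1)$, uniformly in $w$. Letting $K\to\infty$, we obtain for every estimator
$$
\lim_{A\to\infty}\liminf_{T\to\infty}\sup_{\|\pi-\pi_0\|\leqslant A/\sqrt T}T\,\E_\pi\big[f_\pi(\tilde w_T)-f_\pi(w_\pi)\big]\geqslant C^\ast.
$$

\paragraph{Negative weights are needed.}
If $p_t\geqslant0$, then $\sum_tp_t\gamma_t\geqslant\gamma_T$, and the first term of~\eqref{eq:main} is at least $\gamma_Th(m)$. We show that $m\neq0$ on an open set of SVMs. Take $d=1$, $n=3$, $z_3>z_1>0$ and $z_2=bz_1$, with $b\in(1/3,2/3)$ and $a=3\mu/z_1^2-b$ small and positive. Then $w^\ast=1/z_1$, $M=\{1\}$ and $V=\{2\}$. The increments of $x=U/G$ are bounded by one, with conditional mean $(\one\{x<0\}-a)/3$ and conditional second moment at least $b^2/6$.

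Write $\langle\cdot\rangle$ for Ces\`aro limits of expectations along a common subsequence; all moments are bounded by~\eqref{eq:drift}. The mean increments of $x$, $x^2$ and $x_-^3$ have limit zero, which gives respectively
$$
\langle\one\{x<0\}\rangle=a,\qquad a\langle x_+\rangle+(1-a)\langle x_-\rangle\geqslant\tfrac1{36},\qquad(1-a)\langle x_-^2\rangle\leqslant3\langle x_-\rangle+3.
$$
By Cauchy--Schwarz, $\langle x_-\rangle^2\leqslant a\langle x_-^2\rangle$. So $\langle x_-\rangle=O(\sqrt a)$, and $m/G=\langle x_+\rangle-\langle x_-\rangle>0$ for small $a$. For almost every data set in this family and $\alpha>3/4$, all non-negative weights satisfying~(c) thus have error $\Omega(T^{-\alpha})$, whereas~\eqref{eq:efficient} gives $o(1/T)$ from the same run.

\section{Discussion}
\begin{itemize}
\item[--] The guarantees of~\cite{lsb,rss,sz} are worst-case bounds for step sizes of order $1/t$. For such step sizes and convex combinations of the iterates, Zhu, Zhang and Xia~\cite{zzx} recently obtained the sharp worst-case constant $\pi^2/8$. The constant $C^\ast$ is instead the optimal one for each instance. That a kink biases the iterates by about one step size already underlies the lower bound of Rakhlin et al.~\cite{rss} for uniform averaging.

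\item[--] For smooth problems, the efficiency of averaging with large steps is classical~\cite{pj,bm}. The closest non-smooth result that we know is due to Davis, Drusvyatskiy and Jiang~\cite{ddj}, who prove asymptotic normality of the uniform average, with the optimal covariance, near an active manifold. This controls the error across the kinks, and hence in function value, only up to $o_P(T^{-1/2})$. Theorem~\ref{thm:main} determines it up to $o(1/T)$. Duchi and Ruan~\cite{dr} developed the local minimax theory for constrained problems, with methods that identify the active constraints. The first argument of Section~\ref{sec:lower} is an instance of their approach.

\item[--] Formula~\eqref{eq:extra} is a Richardson extrapolation. This device is used for smooth stochastic gradient methods in~\cite{ddb}, for other optimization methods in~\cite{bach}, and for non-differentiable but contractive recursions in~\cite{zhcx}. The update~\eqref{eq:update} is discontinuous, so the contraction arguments of~\cite{ddb,zhcx} do not apply. What is new here is the expansion~\eqref{eq:main} that justifies extrapolating.

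\item[--] Reducing a piecewise translation to a torus and then using equidistribution is an idea from sigma-delta quantization~\cite{gun,gt}. Appendix~\ref{app:generic} uses standard methods for random walks on the torus and metric discrepancy~\cite{ps,schmidt}. The drift and coupling estimates follow~\cite{hajek,hm}.

\item[--] Theorem~\ref{thm:main} is asymptotic. Its remainder depends on the arithmetic of the data, and we make no claim about practical values of $T$. We have not shown that $m\neq0$ for almost every data set with $k\geqslant1$, nor that the restrictions~\eqref{eq:class} are necessary. Does~\eqref{eq:main} hold for every $\alpha>1/2$, and for structured SVMs?
\end{itemize}

\appendix
\section{Properties of almost every data set}\label{app:generic}
\paragraph{Proof of~\eqref{eq:kkt}.}
For almost every data set, any $d$ or fewer of the $z_i$ are linearly independent, and no $d+1$ of them lie on an affine hyperplane. Then $k\leqslant d$ and $Z$ has rank $k$. Optimality gives~\eqref{eq:kkt} with $a\in[0,1]^k$.

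Fix all examples except $z_i$, and let $f_{-i}$ be $f$ without its $i$-th hinge. If $i\in M$ and $a_i=0$, then $w^\ast$ is the minimizer of $f_{-i}$, and $z_i^\top w^\ast=1$ confines $z_i$ to a fixed hyperplane. If $a_i=1$, write $z_i=se$ with $\|e\|=1$. Then $w^\ast$ is the minimizer $w(s)$ of $f_{-i}(w)-se^\top w/n$. Since $e^\top w(s)$ is non-decreasing in $s$, the equation $se^\top w(s)=1$ has at most one solution $s>0$ on each ray. Both cases have measure zero.

\paragraph{Proof of~\eqref{eq:equi}.}
By linearity we may assume $\varphi\geqslant0$. Let $\eta=S^{-r}$. Bound $\one_Q$ above and below by products $\psi^\pm$ of one-dimensional trapezoidal functions with slopes $0$ or $\pm1/\eta$, such that $\int\varphi(\psi^+-\psi^-)=O(\eta)$. Integrating by parts zero, one or two times in each variable bounds the Fourier transform of $\varphi\psi^\pm$ at $x$ by
$$
C\omega(x),\qquad\omega(x)=\prod_{i=1}^k\min\Big\{1,\frac1{|x_i|},\frac1{\eta x_i^2}\Big\},
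$$
uniformly in $Q$. The dual lattice $G^{-1}\zb^k$ has $O(1)$ points in each unit cube, so $\sum_{q\in\zb^k}\omega(G^{-1}q)=O(\log^kS)$. By Poisson summation, the error in~\eqref{eq:equi} is at most $C(\eta+E_S)$, where
$$
E_S=\sum_{q\neq0}\omega(G^{-1}q)\,\chi(q)^S,\qquad
\chi(q)=\frac1n\Big|n-r+\sum_{j\in V}e^{2\pi\mathrm{i}\,q^\top v_j}\Big|,\qquad v_j=G^{-1}Z^\top z_j.
$$
Expanding the square and using $n-r\geqslant1$ gives
$$
\chi(q)^2\leqslant1-\frac2{n^2}\sum_{j\in V}\big(1-\cos2\pi q^\top v_j\big)\leqslant\exp\Big(-\frac{16}{n^2}\sum_{j\in V}\mathrm{dist}(q^\top v_j,\zb)^2\Big).
$$
Now regard $M$ and $V$ as arbitrary fixed disjoint index sets, fix $Z$, and let the $v_j$ be independent and uniform on $[0,1]^k$. For $q\neq0$, the numbers $q^\top v_j$ are independent and uniform modulo one. So the mean of $\chi(q)^S$ is $O(S^{-r/2})$, and that of $E_S$ is $O(S^{-r/2}\log^kS)$. By Markov's inequality and the Borel--Cantelli lemma, for almost every $(v_j)$ we have $E_S\leqslant S^{-r/2}\log^{k+2}S$ for all large powers of two.

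The quantity $E_S$ is periodic in each $v_j$, and $z_j\mapsto v_j$ is linear and onto. The exceptional $(z_j)_{j\in V}$ therefore form a null set. Fubini's theorem and a union over the finitely many pairs $(M,V)$ finish the proof.

\section{Coupling within a lattice class}\label{app:coupling}
We prove~\eqref{eq:forget}. Couple chains $U,U'$ started from $u,u'$ as follows. If $U$ draws an index in $V$, then $U'$ draws the same one. Otherwise, $U'$ draws independently and uniformly outside $V$. After they meet, they draw the same indices. Since $D_0$ is constant outside $V$, we always have $U'-U=GJ$ with $J\in\zb^k$.

\paragraph{Meeting is possible.}
We claim that from any bounded set of such pairs, some allowed sequence of draws of bounded length makes the chains meet. It is enough to reduce $\|J\|_1$ by one in a bounded number of steps. By symmetry, suppose $J_i>0$. By~\eqref{eq:class}, there is an index $o\notin M\cup V$. Here subscripts on $U$ denote coordinates. If $U_i<0$, let $U$ draw $i$ while $U'$ draws $o$. This lowers $J_i$ by one.

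To reach $U_i<0$ without changing $J$, we use rounds of $n$ common draws. At the start of a round, let
$$
F=\{j\in M:U_j<-K\},\qquad K=\|GJ\|_\infty+n\sup\|D\|_\infty.
$$
Draw each index of $V\cup F$ once, and draw $o$ at the remaining steps. The coordinates in $F$ stay negative for both chains during the round. By~\eqref{eq:kkt}, both chains therefore move by $G(\one_F-a)$, and $U^\top G^{-1}U$ changes by
$$
2U^\top(\one_F-a)+O(1)\leqslant-2nh(U)+2kK+O(1).
$$
So $U$ stays in a fixed bounded set, however many rounds are played. But every round that starts with $U_i\geqslant0$ has $i\notin F$, and lowers $(G^{-1}U)_i$ by $a_i>0$. Thus $U_i<0$ after a bounded number of rounds, which proves the claim.

\paragraph{Meeting is fast.}
Let $\overline W_s=W(U_s)+W(U'_s)\geqslant2$. By~\eqref{eq:drift}, $\E\overline W_s\leqslant\rho\overline W_0+C_1$ for all $s\geqslant1$. By the claim, there are $s_0$ and $\epsilon>0$ such that the chains meet within $s_0$ steps with probability at least $\epsilon$ whenever $\overline W_0\leqslant2C_1/(1-\rho)$. Put $A=2C_1/\epsilon$ and $\mathcal D_s=\one\{U_s\neq U'_s\}(A+\overline W_s)$. Then
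$$
\E\,\mathcal D_{s_0}\leqslant
\begin{cases}
(1-\epsilon/2)A+\rho\overline W_0&\text{if }\overline W_0\leqslant2C_1/(1-\rho),\\
A+\frac{1+\rho}2\overline W_0&\text{otherwise.}
\end{cases}
$$
In both cases $\E\,\mathcal D_{s_0}\leqslant\rho'\mathcal D_0$ for a constant $\rho'<1$. By the Markov property, $\mathbb P(U_L\neq U'_L)\leqslant C\overline W_0e^{-L/C}$. Since $\|U_L-U'_L\|\leqslant\|u\|+\|u'\|+CL$, this gives~\eqref{eq:forget}.

\end{document}
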